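# Fiducial Posteriors and Uniqueness of Haar Measure on Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a group model there is, up to a constant, only one prior whose posterior is the fiducial. It is shown here that this fails for loop models. In every dimension $d\ge2$ the invariant priors of a topological loop on $\mathbb R^d$ can form any metrizable Choquet simplex, even when the loop is uniformly close to the location group. The regularity that restores uniqueness is also found. If the multiplication has modulus of continuity
$$r\exp\Big(c\sqrt{\log(1/r)\,\log\log(1/r)}\Big),$$
then there is at most one invariant prior when $c$ is small, and every simplex occurs when $c$ is large.

## 1 Introduction

Call a prior *fiducial* for a given model if its posterior is the fiducial distribution. Much has been written on whether such a prior exists. The question here is how many there can be.

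Lindley (1958) showed that a regular one-dimensional model has a fiducial prior only if it is a transformed location model. Fraser (1961) showed that the right Haar prior is fiducial in a group model. Taraldsen and Lindqvist (2015) extended this to right invariant measures on loops, and found a smooth loop with no such measure. They remarked that their invariance problem generalizes the existence and uniqueness problem for Haar measure, and that uniqueness is trivial for countable loops.

The known Haar theorems for loops retain part of the group axioms. Stehlíková, Markechová and Tirpáková (2011) give existence conditions for loops with the inverse property. Ludkowski (2018) treats existence and uniqueness when all associators lie in the nucleus. Inoué (2026a,b) assumes a quasi-invariant measure and studies its cocycle. We know of no earlier loop with two non-proportional invariant Radon measures.

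Theorem 1 below determines all sets of invariant priors that can occur. Theorem 2 proves uniqueness without any algebraic assumption, and shows that the examples in Theorem 1 have the best possible order of regularity.

## 2 Invariant priors

Distances are measured in the maximum norm. A *prior* is a nonzero Borel measure that is finite on compact sets. It may be improper.

**Definition 1 (Loop model).** A *loop* on $\mathbb R^d$ is a multiplication $(\theta,u)\mapsto\theta u$ with an identity element, such that $\theta u=t$ has unique solutions $\theta=t/u$ and $u=\theta\backslash t$. The multiplication and both divisions are required to be continuous. A *loop model* is given by $T=\Theta U$, where the Monte Carlo law $\nu$ of $U$ given $\Theta=\theta$ has full support and does not depend on $\theta$. The *fiducial distribution* is the law of $t/U$ with $U\sim\nu$.

A prior $\mu$ is *fiducial* if the law $P_T$ of $T$ is $\sigma$-finite and the fiducial distribution is a version of the posterior. It is *invariant* if $\mu(Au)=\mu(A)$ for all $u$ and all Borel sets $A$. Let $\mathcal I$ be the cone consisting of the invariant priors and zero, with the vague topology.

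A compact convex set is a *Choquet simplex* if it is a base of a cone that is a lattice in its own order. The following facts are elementary. The "if" part of (a) is a case of Theorem 1 of Taraldsen and Lindqvist (2015).

**Proposition 1.** *In a loop model the following hold.*

*(a) A prior is fiducial if and only if it is invariant.*

*(b) Invariant priors have full support. If there is one, then $\mathcal I$ has a base that is a metrizable Choquet simplex.*

*(c) If there are two non-proportional invariant priors, then there are two mutually singular ones.*

*Proof.* (a) The change of variables $(\theta,t)\mapsto(\theta\backslash t,t)$ turns the fiducial property into $P_{U,T}=\nu\otimes P_T$. If $\mu$ is invariant, this holds with $P_T=\mu$. Conversely, suppose that it holds, and let $\phi\ge0$ be continuous with compact support. The function $u\mapsto\int\phi(\theta u)\,\mu(d\theta)$ is finite and continuous, and it equals $\int\phi\,dP_T$ for $\nu$-almost all $u$. It is therefore constant, and $\mu$ is invariant.

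(b) A compact set is covered by finitely many right translates of any nonempty open set. This gives full support. It also shows that, for a fixed nonzero $\phi$ as above, the closed base $\{\mu\in\mathcal I:\int\phi\,d\mu=1\}$ is vaguely bounded. The base is hence compact and metrizable. The minimum of two invariant measures is invariant, and so is a nonnegative difference. Thus $\mathcal I$ is a lattice in its own order.

(c) Take distinct $\mu,\mu'$ in the base, and subtract $\mu\wedge\mu'$ from each. ∎

Regularity will be measured by the decreasing function
$$\Lambda(r)=\sqrt{\log(1/r)\,\log\log(1/r)},\qquad 0<r<1/e .$$

**Definition 2 (Roughness).** A map $f$ between Euclidean spaces has *roughness at most* $c\ge0$ if, for every $b>c$ and every compact set, there is $r_*>0$ such that
$$|p-p'|\le r\le r_*\quad\Longrightarrow\quad |f(p)-f(p')|\le r\,e^{b\Lambda(r)}$$
for $p,p'$ in that set.

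Lipschitz and log-Lipschitz maps have roughness zero. A map of finite roughness is locally Hölder continuous with every exponent below one. Roughness is subadditive under composition.

The first main result is a converse of Proposition 1(b).

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $d\ge2$ and $\varepsilon>0$, let $K$ be a nonempty metrizable Choquet simplex, and let $\kappa\in K$. Then there is a loop on $\mathbb R^d$ such that*

*(a) $\mathcal I$ has a base affinely homeomorphic to $K$, and $\kappa$ corresponds to Lebesgue measure;*

*(b) $|\theta u-(\theta+u)|\le\varepsilon$ for all $\theta$ and $u$;*

*(c) the multiplication and both divisions have roughness at most $C$.*

The second shows that $\Lambda$ cannot be replaced by a function of smaller order.

**Theorem 2.** *If the multiplication of a loop on $\mathbb R^d$ has roughness less than $1/(6d)$, then any two invariant priors are proportional.*

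Theorem 1 is proved in Sections 4 and 5, and Theorem 2 in Section 6. Two examples come first.

## 3 Examples

### 3.1 The real line

The restriction $d\ge2$ is necessary, by a topological form of Lindley's result. Let $\mu$ be an invariant prior for a loop on $\mathbb R$. All points have the same mass, so there are no atoms. The right translations are increasing, since they form a connected family of homeomorphisms that contains the identity.

Let $h(x)$ be the signed measure of the interval from the identity element to $x$. Translation by $u$ maps this interval to the interval from $u$ to $xu$, and so $h(xu)=h(x)+h(u)$. The range of $h$ is an open interval around zero that is closed under addition, so it is $\mathbb R$. The loop is therefore isomorphic to $(\mathbb R,+)$, and $\mu$ is unique up to a constant.

### 3.2 A perturbed location model

Take $K=[0,1]$ and $\kappa=1/2$ in Theorem 1. The two extreme priors are mutually singular, since their minimum is a multiple of each. Their average is Lebesgue measure. Consequently there is a Borel set $A$ such that the fiducial priors are exactly the nonzero measures
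$$\big(a\,1_A(\theta)+b\,1_{A^c}(\theta)\big)\,d\theta,\qquad a,b\ge0 .$$
Both $A$ and $A^c$ have positive measure in every ball. The Monte Carlo law may be taken to be standard normal, and $T$ is then always within $\varepsilon$ of an observation from the normal location model.

With $\kappa=0$ instead, the flat prior and a singular continuous prior both have the fiducial as posterior.

## 4 Gibbs loops

A Gibbs sampler can update a coordinate by rotating the value of its conditional distribution function. Updates of this kind were used by Murray and Elliott (2012) and Neal (2012). The observation needed here is that two successive updates define a loop.

Let $\mathbb T=\mathbb R/\mathbb Z$, and identify measures on $\mathbb T$ and $\mathbb T^2$ with their periodic extensions. Let $P_x(dy)$ and $Q_y(dx)$ be probability kernels on $\mathbb T$, and put
$$F(x,y)=\int_0^y dP_x,\qquad G(x,y)=\int_0^x dQ_y,\qquad (x,y)\in\mathbb R^2 .$$
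Assume that $F$ and $G$ are continuous, that $F$ is strictly increasing in $y$, and that $G$ is strictly increasing in $x$. Let $F^{-1}$ and $G^{-1}$ be the inverses in these variables. They are jointly continuous. Define two flows on $\mathbb R^2$ by
$$V_s(x,y)=\big(x,\,F^{-1}(x,F(x,y)+s)\big),\qquad H_s(x,y)=\big(G^{-1}(G(x,y)+s,y),\,y\big),$$
and a multiplication by
$$\theta u=H_{G(u_1,u_2)}\,V_{F(0,u_2)}\,\theta. \tag{1}$$

Let $\mathcal G$ be the set of probability laws $\gamma$ on $\mathbb T^2$ that have the given conditionals:
$$\gamma(dx,dy)=\gamma_X(dx)P_x(dy)=\gamma_Y(dy)Q_y(dx). \tag{2}$$
Here $\gamma_X$ and $\gamma_Y$ are the marginals of $\gamma$.

**Lemma 1.** *Equation (1) defines a loop for which $\theta u-(\theta+u)$ is bounded. Its invariant priors are the positive multiples of the periodic extensions of the members of $\mathcal G$.*

*Proof.* The only way from $\theta$ to $t$ by a vertical move followed by a horizontal move is through $(\theta_1,t_2)$. Hence $H_aV_b\theta=t$ has the unique solution
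$$b=F(\theta_1,t_2)-F(\theta_1,\theta_2),\qquad a=G(t_1,t_2)-G(\theta_1,t_2).$$
The map applied to $\theta$ in (1) is the unique map of the form $H_aV_b$ that takes $0$ to $u$. So $0$ is an identity, and with $a,b$ as displayed,
$$\theta\backslash t=H_aV_b\,0,\qquad t/u=V_{-F(0,u_2)}H_{-G(u_1,u_2)}\,t. \tag{3}$$
Boundedness follows from $|F(x,y)-y|\le1$ and $|G(x,y)-x|\le1$.

The right translations are all the maps $H_aV_b$. A measure is thus invariant exactly when both flows preserve it. It is then periodic, because $H_1$ and $V_1$ are the unit translations.

On $\mathbb T^2$ the flow $V$ has period one. It preserves $\gamma$ exactly when $\gamma$ equals the average of its images under $V_s$, $0\le s\le1$. By the inversion method this average is $\gamma_X(dx)P_x(dy)$. The same argument applies to $H$. ∎

## 5 Riesz product models

It remains to find regular conditionals for which $\mathcal G$ is a given simplex. The mechanism is the familiar phase transition in inhomogeneous Markov chains (Georgii, 1988). The even sites of a chain are placed at finer and finer scales of $x$, and the odd sites at finer and finer scales of $y$. This is done with a variant of the classical Riesz products (Zygmund, 1959).

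The scales are the same here and in Section 6. Put
$$N_n=1^1\,2^2\cdots n^n,\qquad r_n=1/N_n .$$
Then $\log N_n\sim\frac12n^2\log n$, and
$$r_{n-1}/r_n=n^n,\qquad \Lambda(r_n)\sim n\log n. \tag{4}$$
In this section the levels are $n=10,11,\dots$, and all implied constants are absolute.

### 5.1 A Markov chain

For a sequence of stochastic matrices $A_n$ of size $s_{n+1}\times s_n$, let $K(A)$ be the compact convex set of sequences of probability row vectors $q_n$ with $q_n=q_{n+1}A_n$.

By a theorem of Lazar and Lindenstrauss (1971), every nonempty metrizable Choquet simplex is affinely homeomorphic to the inverse limit of a sequence of finite-dimensional simplices with affine connecting maps. Thus $K\cong K(A)$ for some $A$. By starting with a one-point simplex and repeating terms, it can be arranged that $s_n\le n$. The states at level $n$ are labelled $0,\dots,s_n-1$.

Let $J_M(z)=\sum_{|j|<M}(1-|j|/M)e^{2\pi ijz}$ be the Fejér kernel, so that $0\le J_M\le M$. With $\epsilon_n=1/(2n^2)$ and $M=4n^4$, put
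$$\Phi_n(z)=\epsilon_n+(1-\epsilon_n)\Big(J_M(z)+\sum_{|j|<n}\frac{|j|}{M}e^{2\pi ijz}\Big),\qquad \alpha_{n,a}(z)=\Phi_n(z-a/s_n).$$
The sum has modulus at most $1/(4n^2)$. Hence $\alpha_{n,a}$ is a probability density on $\mathbb T$ with values in $[1/(4n^2),5n^4]$. The Fourier coefficients of $\Phi_n$ equal $1-\epsilon_n$ for $0<|j|<n$. For every trigonometric polynomial $g$ of degree less than $n$ this gives
$$\int\alpha_{n,a}\,g=(1-\epsilon_n)\,g(a/s_n)+\epsilon_n\int g .$$

With $s=s_{n+1}$, put
$$\beta_{n,a}(z)=\frac1s\sum_{b=0}^{s-1}A_n(b,a)\,J_s(z-b/s).$$
These polynomials are nonnegative and have degree at most $n$. They satisfy $\sum_a\beta_{n,a}=1$ and $\beta_{n,a}(b/s)=A_n(b,a)$. It follows that
$$B_n(b,a):=\int\alpha_{n+1,b}\,\beta_{n,a}=(1-\epsilon_{n+1})A_n(b,a)+\epsilon_{n+1}w_n(a),$$
where $w_n(a)=\int\beta_{n,a}$ defines a probability vector.

This perturbation does not change the simplex. The equations for $K(B)$ are
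$$q_n=(1-\epsilon_{n+1})\,q_{n+1}A_n+\epsilon_{n+1}w_n .$$
Start this recursion from the zero vector at level $m$, and let $m\to\infty$. The solutions increase to a nonnegative solution $(v_n)$ that lies below every member of $K(B)$. The mass of $v_n$ is $1-c_n$, where $c_n=\prod_{j>n}(1-\epsilon_j)>0$. Therefore $(q_n)\mapsto((q_n-v_n)/c_n)$ is an affine homeomorphism of $K(B)$ onto $K(A)$, with inverse $(q_n)\mapsto(v_n+c_nq_n)$.

The transition densities of the chain are
$$k_n(z,z')=\sum_a\alpha_{n,a}(z)\,\beta_{n,a}(z'),\qquad \frac1{4n^2}\le k_n\le5n^4 .$$
Set $k_9=1$.

### 5.2 The conditionals

Put $z_n=N_nx$ for even $n$, and $z_n=N_ny$ for odd $n$. Define
$$p_n=\frac{k_{n-1}(z_{n-1},z_n)\,k_n(z_n,z_{n+1})}{\int k_{n-1}(z_{n-1},z)\,k_n(z,z_{n+1})\,dz},\qquad f_n=\prod_{\substack{10\le j\le n\\ j\text{ odd}}}p_j,\qquad g_n=\prod_{\substack{10\le j\le n\\ j\text{ even}}}p_j,$$
where empty products equal one. As a function of $z_n$, the factor $p_n$ is a probability density and a trigonometric polynomial of degree at most $5n^4$. The bounds on $k_n$ and Bernstein's inequality show that $p_n$, $1/p_n$ and the first derivatives of $p_n$ with respect to $z_{n-1},z_n,z_{n+1}$ are at most $n^{O(1)}$ in modulus.

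Two facts will be used repeatedly. The first is the lacunarity bound
$$\sum_{j=10}^n5j^4N_j\le10n^4N_n<N_{n+1}/2. \tag{5}$$
The second concerns a finite measure $\lambda$ on $\mathbb T$ or $\mathbb T^2$ with period $1/N$ in each variable. Its Fourier coefficients vanish off the multiples of $N$. So, for a trigonometric polynomial $\phi$ of degree less than $N$ in each variable,
$$\int\phi\,d\lambda=\Big(\int\phi\Big)\Big(\int d\lambda\Big). \tag{6}$$

Fix $x$. By (5), $f_n$ is a polynomial in $y$ of degree less than $N_{n+1}/2$. For $m>n$ the quotient $f_m/f_n$ has period $r_{n+1}$ in $y$. By (6) and induction, $f_n$ and $f_m/f_n$ are probability densities in $y$. Moreover, $f_m$ and $f_n$ have the same Fourier coefficients up to order $N_{n+1}/2$. Hence $f_n(x,y)\,dy$ converges weakly to a law $P_x$, and
$$P_x/f_n(x,\cdot)\ \text{ is a probability law with period } r_{n+1}. \tag{7}$$
Define $Q_y$ from $g_n$ in the same way.

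**Lemma 2.** *There is an absolute constant $C_0$ such that, for all sufficiently small $r$,*
$$|F(p)-F(p')|\le re^{C_0\Lambda(r)}\ \text{ if }|p-p'|\le r,\qquad F(x,y+r)-F(x,y)\ge re^{-C_0\Lambda(r)}. \tag{8}$$
*The same holds for $G$ with the variables interchanged. The maps $F,G,F^{-1},G^{-1}$ have roughness at most $2C_0$.*

*Proof.* Let $F_n(x,y)=\int_0^yf_n(x,y')\,dy'$. For even $n$ we have $F_n=F_{n-1}$. For odd $n$, expand $f_n-f_{n-1}=f_{n-1}(p_n-1)$ as a trigonometric polynomial in $y$.

There are at most $n^{O(n)}$ terms. By (5), all their frequencies have modulus at least $N_n/2$. The coefficients are bounded by $n^{O(n)}$, and their $x$-derivatives by $n^{O(n)}N_{n+1}$. Termwise integration gives
$$|F_n-F_{n-1}|\le n^{O(n)}r_n,\qquad |\partial_x(F_n-F_{n-1})|\le n^{O(n)}N_{n+1}/N_n=n^{O(n)} .$$
Also $\partial_yF_n=f_n\le n^{O(n)}$. For fixed $c$, the ratio of consecutive terms of the sequence $n^{cn}r_n$ tends to zero. Summation therefore gives
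$$\operatorname{Lip}(F_n)\le n^{O(n)},\qquad |F-F_n|\le n^{O(n)}r_{n+1}.$$

Let $r_{n+1}\le r\le r_n$. The last two bounds show that $F$ varies by at most $n^{O(n)}r$ over distance $r$. By (7), an interval of length $r$ has $P_x$-measure at least $r_{n+1}\min f_n\ge n^{-O(n)}r$. Now (8) follows from (4).

For the inverse, suppose that $F(x,y)=w$ and $F(x',y')=w'$, where $|x-x'|\le r$ and $|w-w'|\le r$. Then $|F(x,y)-F(x,y')|\le s:=r+re^{C_0\Lambda(r)}$. The lower bound in (8) gives $|y-y'|\le2se^{C_0\Lambda(s)}\le4re^{2C_0\Lambda(r)}$. The proof for $G$ is the same. ∎

### 5.3 The joint laws

**Lemma 3.** *For these conditionals, $\mathcal G$ is affinely homeomorphic to $K(B)$.*

*Proof.* The kernels are weakly continuous by Lemma 2, so $\mathcal G$ is compact. Put $R_n=\prod_{j=10}^{n-1}k_j(z_j,z_{j+1})$. Let $\lambda$ be a finite measure on $\mathbb T^2$ with period $r_{n+1}$ in each variable. Expanding $k_n$ and using (6) gives
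$$\int\phi\,k_n(z_n,z_{n+1})\,d\lambda=\sum_a\Big(\int\phi\,\alpha_{n,a}(z_n)\,dx\,dy\Big)\Big(\int\beta_{n,a}(z_{n+1})\,d\lambda\Big), \tag{9}$$
provided each $\phi\,\alpha_{n,a}(z_n)$ is a polynomial of degree less than $N_{n+1}$. By (5), the following two choices are allowed:

(i) $\phi=\phi_0R_n$, where $\phi_0$ has degree at most $N_{n+1}/2$;

(ii) $\phi=\beta_{l,b}(z_{l+1})\,R_n/R_{l+1}$, where $10\le l<n$.

*From laws to sequences.* Let $\gamma\in\mathcal G$ and $\lambda_{n+1}=\gamma/R_{n+1}$. For odd $n$ the quotient $f_n/R_{n+1}$ is a function of $x$. For even $n$ it is a function of $x$ divided by $k_n(N_nx,N_{n+1}y)$. So (2) and (7) show that $\lambda_{n+1}$ has period $r_{n+1}$ in $y$. The same argument with $g_n$ gives this period in $x$. Define
$$q_n(a)=\int\frac{\beta_{n,a}(z_{n+1})}{R_{n+1}}\,d\gamma,\qquad \psi_n=\sum_aq_n(a)\,\alpha_{n,a}. \tag{10}$$

Apply (9) to $\lambda_{n+1}$. Choice (ii) with $l=n-1$ gives $q_{n-1}=q_nB_{n-1}$. Choice (i) gives
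$$\int\phi_0\,d\gamma=\int\phi_0\,R_n\,\psi_n(z_n)\,dx\,dy. \tag{11}$$
The case $n=10$, $\phi_0=1$ shows that $q_{10}$ has mass one, and then so has every $q_n$. Thus $\gamma\mapsto q$ is a continuous affine map into $K(B)$. It is injective, since (11) determines all Fourier coefficients of $\gamma$.

*From sequences to laws.* Let $q\in K(B)$, define $\psi_n$ as in (10), and put $\gamma_n=R_n\psi_n(z_n)\,dx\,dy$. Since $\int\beta_{n,a}\psi_{n+1}=q_n(a)$, equation (9) gives
$$\int\phi\,k_n(z_n,z_{n+1})\,\psi_{n+1}(z_{n+1})\,dx\,dy=\int\phi\,\psi_n(z_n)\,dx\,dy .$$
Choice (i) shows that the $\gamma_n$ are probability laws, and that each Fourier coefficient is eventually constant in $n$. They therefore converge weakly to a law $\gamma$. Choice (ii) shows that $\int\beta_{l,b}(z_{l+1})R_{l+1}^{-1}\,d\gamma_n$ is the same for all $n>l$. Its value at $n=l+1$ is $q_l(b)$. Hence (10) returns the given sequence $q$.

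It remains to check (2). For even $n$ the density of $\gamma_n$ is $f_{n-1}$ times a function of $x$. For a fixed trigonometric polynomial $\phi_0$ and all large even $n$, it follows that
$$\int\phi_0\,d\gamma_n=\iint\phi_0(x,y')f_{n-1}(x,y')\,dy'\,d\gamma_n=\iint\phi_0(x,y')\,P_x(dy')\,d\gamma_n .$$
The last inner integral is continuous in $x$, so the identity passes to the limit. This gives $\gamma=\gamma_X(dx)P_x(dy)$. Odd values of $n$ give the other half of (2).

The map $\gamma\mapsto q$ is thus a continuous bijection between compact Hausdorff spaces. ∎

*Proof of Theorem 1.* Lemmas 1 and 3 give a loop on $\mathbb R^2$ whose cone $\mathcal I$ has the base $\mathcal G\cong K$. By (1) and (3), its three operations are built from $F,G,F^{-1},G^{-1}$ and linear maps by a fixed number of compositions. Lemma 2 bounds their roughness by an absolute constant.

Let $\gamma\in\mathcal G$ correspond to $\kappa$. Its first marginal has distribution function $\Gamma(x)=\int G(x,y)\,\gamma_Y(dy)$, which inherits both bounds in (8). The homeomorphism
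$$\Psi(x,y)=(\Gamma(x),F(x,y))$$
takes the periodic extension of $\gamma$ to Lebesgue measure, and it moves no point by more than one. The roughness of $\Psi$ and of $\Psi^{-1}$ is bounded by an absolute constant, as in Lemma 2. Transport the loop by $\Psi$. Then (a) and (c) hold, and $\theta u-(\theta+u)$ is still bounded.

For $d>2$, take the direct product with $(\mathbb R^{d-2},+)$. Its invariant priors are the previous ones times Lebesgue measure. Finally, transport the loop by a dilation with a sufficiently small factor, and rescale the base by a constant. This gives (b) and preserves (a) and (c). ∎

## 6 A translation lemma

Suppose, contrary to Theorem 2, that there are two non-proportional invariant priors. By Proposition 1 there are mutually singular invariant priors $\mu_1$ and $\mu_2$. Put $\mu=\mu_1+\mu_2$.

The plan is to find a point $x$ such that very few $u$ place $xu$ where $\mu_1$ dominates at all scales. The map $u\mapsto xu$ must then spread a tiny set over a set of fixed measure, and its regularity forbids this.

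Let $I=[0,1)^d$ and $I^+=[-1,2]^d$. Let $\mathcal U$ be the closed unit neighbourhood of the compact set $\{x\backslash y:x,y\in I^+\}$. Fix $b<1/(6d)$ larger than the roughness, and write $L=L_n=n^{bn}$. Note that
$$L^{4d}\,n^{-n}\le n^{-n/3}. \tag{12}$$
In this section $n$ is large, and implied constants may depend on everything except $n$ and the points and sets that vary with it.

By (4), if $r_{n+3}\le r\le r_n$, then
$$|xu-x'u'|\le Lr\quad\text{for }x,x'\in I^+,\ u,u'\in\mathcal U\text{ with }|x-x'|,|u-u'|\le r. \tag{13}$$
For the same range of $r$,
$$\mu(S)=O\big((Lr)^d\big)\quad\text{for every Borel set }S\subset I^+\text{ of diameter at most }r. \tag{14}$$
To see this, take a grid of spacing $3Lr$ in $I$. Each grid point lies in a right translate of $S$ of diameter at most $Lr$. These translates are disjoint, lie in $I^+$, and number at least $(3Lr)^{-d}$.

Let $\mathcal D_n$ be the partition of $I$ into half-open cubes of side $r_n$. These partitions are nested. There is also a lower bound,
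$$(r_{n+2}/L)^d=O(\mu(D))\quad\text{for }D\in\mathcal D_{n+2}. \tag{15}$$
Indeed, $I$ is covered by $O((L/r_{n+2})^d)$ subsets of diameter at most $r_{n+2}/(3L)$. Translate the one of largest measure so that it contains the centre of $D$. By (13) it then lies inside $D$.

Let $h_n$ equal $\mu_1(D)/\mu(D)$ on each $D\in\mathcal D_n$, and put
$$Y_n=\{y\in I:h_n(y)\ge1/2\},\qquad \eta_n=\min_Ih_n .$$
By martingale convergence, $h_n\to1$ almost everywhere for $\mu_1$, and $h_n\to0$ almost everywhere for $\mu_2$. Both measures charge $I$. In particular, $\eta_n$ decreases to zero.

**Lemma 4.** *There is a summable positive sequence $(\delta_n)$ with the following property. For all large $n$, every $x\in I$ lies in a Borel set $S$ of diameter at most $Lr_{n+2}$, with $\mu(S)>0$, such that*
$$\mu(Su\cap Y_{n+3})\le\delta_n\,\mu(S)\quad\text{whenever }u\in\mathcal U\text{ and }Su\subset I .$$

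*Proof.* Choose $D\in\mathcal D_{n+2}$ on which $h_{n+2}=\eta_{n+2}$, and choose $v\in\mathcal U$ with $x\in Dv$. Put $S=Dv$. The diameter bound follows from (13).

Fix $u$ as in the statement. Let $Z$ be the union of the cubes of $\mathcal D_{n+3}$ that meet $\partial(Su)=((\partial D)v)u$. The boundary of $D$ is covered by $O((r_{n+2}/r_{n+3})^{d-1})$ subsets of diameter at most $r_{n+3}$. Two applications of (13) show that $Z$ is covered by equally many subsets of diameter at most $3L^2r_{n+3}$. By (14), (15) and (12),
$$\mu(Z)=O\big(L^{3d}\,r_{n+2}^{\,d-1}\,r_{n+3}\big)=O\big(L^{4d}n^{-n}\big)\,\mu(D)\le n^{-2}\mu(S).$$

The set $(Su)\cap Z^c$ is a union of cubes of $\mathcal D_{n+3}$. The signed measure $\sigma=\mu_1-\eta_{n+3}\mu$ gives nonnegative mass to each such cube. Once $\eta_{n+3}\le1/4$, it gives each cube in $Y_{n+3}$ at least a quarter of its $\mu$-measure. Since $\sigma$ is invariant and $\sigma\ge-\mu$,
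$$(\eta_{n+2}-\eta_{n+3})\,\mu(S)=\sigma(D)=\sigma(Su)\ge\tfrac14\,\mu(Su\cap Z^c\cap Y_{n+3})-\mu(Z).$$
The claim follows with $\delta_n=4(\eta_{n+2}-\eta_{n+3})+5n^{-2}$. This is summable because the first term telescopes. ∎

*Proof of Theorem 2.* The first step is to choose a target set. The points of $I$ within distance $r_{n+1}$ of the boundary of a cube in $\mathcal D_n$ are covered by $O(r_n^{-1}r_{n+1}^{1-d})$ cubes of side $r_{n+1}$. By (14) they have measure $O(L^dn^{-n})$, which is summable.

The Borel–Cantelli lemma, the convergence of $h_n$ and inner regularity now give a compact set $E$ in the interior of $I$, with $\mu(E)>0$, such that
$$\operatorname{dist}(y,E)\le r_{n+1}\quad\Longrightarrow\quad y\in Y_n \tag{16}$$
for all $n\ge n_0$. Choose $\rho>0$ with $2\rho<\operatorname{dist}(E,I^c)$. Increase $n_0$ so that $r_{n_0+1}\le\rho$ and all estimates for large $n$ hold from $n_0$ onwards.

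Points $x_n$ and Borel sets $W_n\subset\mathcal U$ are next defined for $n=n_0,n_0+3,n_0+6,\dots$. Let $x_{n_0}$ be the centre of $I$, and let
$$W_{n_0}=\{u:\operatorname{dist}(x_{n_0}u,E)\le\rho\}.$$
Given $x_n$, let $S\ni x_n$ be the set from Lemma 4. The point $x_{n+3}$ will be chosen in $S$, and then
$$W_{n+3}=\{u\in W_n:x_{n+3}u\in Y_{n+3}\}.$$

For $x\in S$ and $u\in\mathcal U$, both $|x-x_n|$ and $|xu-x_nu|$ are at most $L^2r_{n+2}\le r_{n+1}/4$. Whatever choices are made, the points $x_n$ therefore stay in $I$, and
$$|x_nu-x_mu|\le r_{m+1}/2\qquad\text{for }m\le n\text{ and }u\in\mathcal U. \tag{17}$$
For the same reason, if $u\in W_n$, then all of $Su$ lies within $2\rho$ of $E$, and hence in $I$.

Write $|W|$ for Lebesgue measure. Fubini's theorem, invariance and Lemma 4 give
$$\int_S\big|\{u\in W_n:xu\in Y_{n+3}\}\big|\,\mu(dx)=\int_{W_n}\mu(Su\cap Y_{n+3})\,du\le\delta_n\,\mu(S)\,|W_n| .$$
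So $x_{n+3}\in S$ can be chosen with $|W_{n+3}|\le\delta_n|W_n|$. Let $\Delta=\sum\delta_n$ and $n=n_0+3k$. The inequality between the arithmetic and geometric means yields
$$|W_n|\le|W_{n_0}|\,(\Delta/k)^k=n^{-(1/3+o(1))n}. \tag{18}$$

Now let $u$ be within $r_{n+2}$ of the set $E'=\{u':x_nu'\in E\}$. Then $u\in\mathcal U$, and by (13) the point $x_nu$ is within $Lr_{n+2}\le r_{n+1}/2$ of $E$. By (17), $x_mu$ is within $r_{m+1}$ of $E$ for each $m=n_0,n_0+3,\dots,n$. It follows from (16) and $r_{n_0+1}\le\rho$ that $u\in W_n$.

Thus, in a grid of side $r_{n+2}$, every cube that meets $E'$ lies in $W_n$. There are at most $|W_n|\,r_{n+2}^{-d}$ such cubes. Their images under $u\mapsto x_nu$ cover $E$, and each image has diameter at most $Lr_{n+2}$. By (14) and (18),
$$\mu(E)=O\big(L^{2d}\,|W_n|\big)\le n^{(2db-1/3+o(1))n}.$$
The right side tends to zero because $b<1/(6d)$. This contradicts $\mu(E)>0$. ∎

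## 7 Closing remarks

The two theorems locate the boundary of Haar's uniqueness theorem among loops on $\mathbb R^d$, $d\ge2$. Consider the loops whose multiplication has a given local modulus of continuity $\omega$. If $\log(\omega(r)/r)/\Lambda(r)\to0$, then a fiducial posterior determines its prior up to a constant. If this ratio tends to infinity, then every metrizable Choquet simplex of priors occurs. The critical roughness lies between $1/(6d)$ and $C$, and its exact value is not determined here.

The loop in Lemma 1 descends to $\mathbb T^2$. Every nonempty metrizable Choquet simplex is therefore also the set of invariant probability laws of a compact loop on the torus. Downarowicz (1991) proved the corresponding realization theorem for minimal homeomorphisms of Cantor sets, where all orbits are dense. Here any point is taken to any other by exactly one right translation.

Non-uniqueness has a direct statistical meaning. If a set $A$ separates two invariant priors, then Fubini's theorem shows that $\theta U\in A$ has probability one for almost all $\theta$ under one prior, and probability zero for almost all $\theta$ under the other. The observation reveals on which side of $A$ the parameter lies, so the prior weights of the two sides do not affect the posterior. Theorem 1 shows that this can happen although the sampling laws have full support and depend weakly continuously on $\theta$.
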